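# Ambient Dimension and the Value of Knowing the Manifold: Bounds for Isometrically Embedded Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi (2013) showed that on isometrically embedded circles, a learner that knows the manifold succeeds with few labels while every supervised learner fails. Under a bound on the reach, this separation lasts only up to some sample size. We ask how large that size is when the circle is replaced by the round $k$-sphere. The data are uniform on an unknown smooth isometric embedding of the unit $k$-sphere in $\mathbb R^D$ with reach at least $\tau$, and the noiseless labels indicate a hemisphere. For fixed $k$ and $D\ge k+2$ with $D\notin\{2k,2k+1\}$, we prove that the supervised sample complexity at constant error is $\tau^{-\min\{k,\,D/2-1\}}$, up to a power of $\log(1/\tau)$. The lower bound holds for every $D\ge k+2$ and counts unlabeled examples as well. Thus in the range $k+2\le D\le 2k-1$, the exponent is set by the ambient dimension, and each additional ambient coordinate raises it by exactly one half.

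**Keywords:** semi-supervised learning, manifold learning, isometric embedding, reach, minimax rates

## 1. Introduction

Niyogi (2013) separated manifold based learning from supervised learning with a simple class of problems. A circle is embedded isometrically in Euclidean space, and its two halves receive opposite labels. The problem is easy if the curve is given, and no sample size suffices if it is not. His Theorem 10 shows that the gap survives a lower bound on the reach, up to a finite sample size. He also remarks that the construction adapts to many classes of $k$-manifolds.

This raises a quantitative question: at reach $\tau$, for how many examples can the separation be made to last? The natural guess is $\tau^{-k}$, the number of $\tau$-balls needed to cover the manifold. This is the scale in the covering arguments of Niyogi, Smale and Weinberger (2008), and in the entropy bounds of Fefferman, Mitter and Narayanan (2016). It also matches the analysis of Singh, Nowak and Zhu (2008), where unlabeled data help when the margin between decision sets is smaller than the spacing of the labeled sample. Minimax rates for manifold estimation are likewise typically free of the ambient dimension (Genovese et al., 2012). Globerson, Livni and Shalev-Shwartz (2017) prove a gap between supervised and semi-supervised learning in a different, algebraic model. None of these works treats the embeddings of one fixed curved manifold.

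We show that for the direct generalization of Niyogi's class, the guess is wrong in low codimension. There a supervised learner succeeds while neighboring examples are still much farther apart than $\tau$. We also construct embeddings showing that its sample size is optimal up to logarithms. To our knowledge, neither bound was known in this range.

The paper is arranged as follows. Sections 1.1 and 1.2 give the framework and the results. Section 2 proves the lower bound. Section 3 describes the supervised learner and reduces its analysis to a covering statement, which Section 4 proves. Section 5 concludes.

### 1.1 The Minimax Setting

Let $S$ be the unit sphere of $\mathbb R^{k+1}$, let $B$ be the closed unit ball, and let $\mu$ be the uniform probability measure on $S$. The *reach* of a set is the supremum of the $r$ such that every point within distance $r$ of the set has a unique nearest point in it.

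The class $\mathcal P_\tau$ consists of the laws of
$$(X,Y)=(\phi(x),\ \operatorname{sign}\langle v,x\rangle),\qquad x\sim\mu .$$
Here $v\in S$, and $\phi:S\to\mathbb R^D$ is a $C^\infty$ isometric embedding whose image $\mathcal M$ has reach at least $\tau$. The target is therefore the sign of a first Laplacian eigenfunction of $\mathcal M$. For $k=1$ this is Niyogi's class with a reach bound.

A learner $A$ receives $n$ labeled and $m$ unlabeled independent examples and returns a classifier. Define
$$R(n,m,\tau)=\inf_A\sup_{p\in\mathcal P_\tau}\Pr[A(X)\ne Y],$$
where the probability includes the training sample. Let $Q(n,\tau)$ be the corresponding risk for a learner that is also given $\mathcal M$. Let $N(\tau)$ be the least $n$ with $R(n,0,\tau)\le 1/4$.

Constants $c,C>0$ may change from line to line. They depend only on $k$, $D$ and, in Section 2 and the two theorems, on the accuracy $\eta$.

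### 1.2 Main Results

Throughout,
$$\gamma=\min\{k,\ D/2-1\}.$$

**Theorem 1** *Let $k\ge1$, $D\ge k+2$ and $\eta>0$. There is $c>0$ such that, for $\tau\le c$,*
$$n+m\le c\,\tau^{-\gamma}\quad\Longrightarrow\quad R(n,m,\tau)\ge \tfrac12-\eta .$$

**Theorem 2** *Let $k\ge1$, $D\ge k+2$, $D\notin\{2k,2k+1\}$ and $\eta>0$. There are $a=a(k,D)$ and $C$ such that, for $\tau\le 1/C$,*
$$n\ge C\,\tau^{-\gamma}\log^a(1/\tau)\quad\Longrightarrow\quad R(n,0,\tau)\le\eta .$$
*For $D\in\{2k,2k+1\}$ the same holds with $k$ in place of $\gamma$.*

For $k\ge3$ we obtain the following, up to logarithmic factors. The first row is the classical rigidity of the sphere.

| Ambient dimension | $N(\tau)$ |
|---|---|
| $D=k+1$ | bounded |
| $k+2\le D\le 2k-1$ | $\tau^{-(D/2-1)}$ |
| $D=2k,\ 2k+1$ | between $\tau^{-(D/2-1)}$ and $\tau^{-k}$ |
| $D\ge 2k+2$ | $\tau^{-k}$ |

## 2. A Hard Family: Folded and Pleated Spheres

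### 2.1 Upper Bound on $Q$

Two isometric parametrizations of $\mathcal M$ differ by an orthogonal map of $S$. A learner that knows $\mathcal M$ therefore faces the class of hemispheres, which has VC dimension $k+1$. Empirical risk minimization gives $Q(n,\tau)\le C\log n/n$ for $n\geq 2$, uniformly in $\tau$. So $N(\tau)$ measures how long knowledge of the manifold remains decisive.

### 2.2 Lower Bound on $R$

As in Niyogi's proof, we use many small regions whose labels can be changed independently. The difficulty is to change them without stretching the sphere.

Write $x=(u,t)\in\mathbb R^k\times\mathbb R$ and $\hat x=(u,|t|)$. The label will be $\operatorname{sign}t$. Fix a small $\eta$ and put $J=\lceil1/\eta\rceil$.

For every small $\delta$, Construction 1 below provides non-overlapping *blocks* $\beta$ in the upper hemisphere, *cores* $\beta^\circ\subset\beta$, and a number $h>0$. It also provides a smooth isometric embedding $\phi_{\mathbf i}$ for every choice $\mathbf i=(i_\beta)$ of indices in $\{0,\dots,J\}$. These have four properties.

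1. Every $\phi_{\mathbf i}(S)$ has reach at least $c\delta$.
2. Each block has $\mu(\beta)\le C\delta^\gamma$. The point $\hat x$ lies in a core with probability at least $1-C_k\eta$, where $C_k$ depends only on $k$.
3. The point $\phi_{\mathbf i}(x)$ depends on $i_\beta$ only if $\hat x\in\beta$.
4. If $\hat x\in\beta^\circ$, the last coordinate of $\phi_{\mathbf i}(x)$ is $(2i_\beta-J+\operatorname{sign}t)h$. The other coordinates depend only on $\hat x$.

**Proof of Theorem 1** Take $\delta=C\tau$, so that property 1 gives reach at least $\tau$. Draw the $i_\beta$ independently and uniformly, and let $\phi_{\mathbf i}(x)$ be the test point.

With probability at least $1-C_k\eta-C(n+m)\delta^\gamma$, the point $\hat x$ lies in a core $\beta^\circ$ and no training point $x'$ has $\hat x'\in\beta$. On this event, reveal to the learner $\hat x$, the preimages of all training points, and all indices except $i_\beta$. The label is still a fair sign. By properties 3 and 4, the only further information is $2i_\beta+\operatorname{sign}t$.

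The laws of this quantity under the two labels are at total variation distance $1/(J+1)$. So the conditional error is at least $(1-\eta)/2$. Take $n+m\le c\tau^{-\gamma}$ with $c$ small, and rescale $\eta$. ■

**Construction 1.** Let $\ell=\min\{k,D-k-2\}$, so that $\gamma=(k+\ell)/2$. We work in $\mathbb R^{k+\ell+2}\subset\mathbb R^D$. Put $h=\theta\delta$, where the small constant $\theta$ is fixed below.

*Fold.* Fix a smooth embedded U-shaped plane curve of unit speed. Choose it with even first coordinate and odd second coordinate, and equal to $(|t|,\operatorname{sign}t)$ for large $|t|$. Scale it by $h$ to obtain a unit speed curve $(a(t),b(t))$. This curve equals $(|t|,h\operatorname{sign}t)$ for $|t|\ge Ch$, and
$$|(a,b)(t)-(a,b)(t')|\ge c\min\{h,|t-t'|\}.\tag{1}$$

*Pleats.* Fix a smooth, even, 1-periodic function $w_1\ge0$ with $|w_1'|\le1/2$ and $w_1(0)>0$. Take it nonincreasing on $[0,\eta]$ and zero on $[\eta,1-\eta]$. Put
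$$w(s)=\delta w_1(s/\delta),\qquad \alpha(s)=\int_0^s\sqrt{1-w'^2}.$$
Since $1-\alpha'\le|w'|$, each interval $I=[i\delta,(i+1)\delta]$ has a constant $c_I$ with $|\alpha(s)-s-c_I|\le w(s)$ on $I$. Define
$$\Gamma(x)=\big(\alpha(u_1),\dots,\alpha(u_\ell),u_{\ell+1},\dots,u_k,a(t),w(u_1),\dots,w(u_\ell)\big).$$
Then $(\Gamma,b)$ is an isometric immersion of $\mathbb R^{k+1}$, and $\Gamma(x)=\Gamma(\hat x)$.

*Blocks.* Choose disjoint caps $\{x\in S:\langle x,e\rangle\ge1-d_e\}$ inside $\{t\ge\eta\}$ that cover all of this region except measure $\eta$. We can arrange $\kappa\delta\le d_e\le\delta$ with $\kappa=\kappa(k,\eta)>0$. To do so, repeatedly take a maximal packing of the uncovered region by equal caps, each time with a radius smaller by a large constant factor. Until the goal is met, each round covers a fixed fraction of what remains, so boundedly many rounds suffice.

A block $\beta$ is the part of one cap on which $u_i\in I_i$ for all $i\le\ell$, for given grid intervals $I_i$. Because $t\ge\eta$ there,
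$$\mu(\beta)\le C\delta^{\ell}\delta^{(k-\ell)/2}=C\delta^\gamma .$$
The core $\beta^\circ$ is the subset on which all $w(u_i)$, $i\le\ell$, vanish and $\langle x,e\rangle\ge1-d_e+\eta\kappa\delta$. The equatorial band, the gaps between caps, the pleats and the rims of the caps each have measure at most $C_k\eta$ for small $\delta$. This gives property 2.

Let $\Lambda=1+2/w_1(0)$ and $v_\beta=(e,-\Lambda,\dots,-\Lambda)$. The norm $|v|$ of $v_\beta$ is the same for all blocks. Define the height
$$H_\beta(x)=\langle v_\beta,\Gamma(x)\rangle-(1-d_e)-\sum_{i\le\ell}e_ic_{I_i}.$$
For $x\in\beta$,
$$H_\beta(x)\le\langle x,e\rangle-(1-d_e)-(\Lambda-1)\sum_{i\le\ell}w(u_i),$$
with equality when all $w(u_i)$ vanish. Hence $H_\beta\le0$ on $\partial\beta$, and $H_\beta\ge\eta\kappa\delta$ on $\beta^\circ$.

*Steps.* Fix a smooth step $s_*$ that rises from $0$ to $1$ within a compact subinterval of $(0,1)$. With $\lambda=\eta\kappa\delta/J$, put
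$$s_i(H)=h\sum_{r=1}^{i}s_*(H/\lambda-r+1)-h\sum_{r=i+1}^{J}s_*(H/\lambda-r+1).$$
The function $|s_i'|$ does not depend on $i$ and is at most $C\theta$. For small $\theta$ we may therefore define, independently of $i$,
$$\rho(H)=\int_0^H\Big(\sqrt{1-|v|^2s_i'^2}-1\Big).$$
When $\hat x\in\beta$, set
$$\phi_{\mathbf i}(x)=\Big(\Gamma(x)+\rho(H_\beta(x))\frac{v_\beta}{|v|^2},\ \ b(t)+s_{i_\beta}(H_\beta(x))\Big).$$
Elsewhere set $\phi_{\mathbf i}=(\Gamma,b)$.

The corrections vanish near $\partial\beta$, so $\phi_{\mathbf i}$ is smooth. Where they act, $db=0$, and they change the metric by
$$\Big(\frac{(1+\rho')^2-1}{|v|^2}+s_{i_\beta}'^2\Big)dH_\beta^2=0 .$$
Thus $\phi_{\mathbf i}$ is isometric. Properties 3 and 4 follow from the formula, since $s_i=(2i-J)h$ on $[\eta\kappa\delta,\infty)$.

*Reach.* The corrections are functions of $u$ alone and are supported in $|u|^2\le1-\eta^2$. As functions of $u$, they have Lipschitz constant at most $C\theta$, with $C$ independent of $\theta$. Fix $\theta$ so that this is at most $1/4$.

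Since $\alpha'\ge\sqrt3/2$, the first $k$ coordinates give $|\phi_{\mathbf i}(x)-\phi_{\mathbf i}(x')|\ge|u-u'|/2$. Combining this with (1), we get
$$|\phi_{\mathbf i}(x)-\phi_{\mathbf i}(x')|\ge c\min\{\delta,|x-x'|\}.$$
So $\phi_{\mathbf i}$ is an embedding, and its second derivatives are at most $C/\delta$.

By Federer (1959, Theorem 4.18), the reach is the infimum of $|y'-y|^2/(2\operatorname{dist}(y'-y,T_y\mathcal M))$ over distinct $y,y'\in\mathcal M$. The distance in the denominator is at most $\min\{|y'-y|,\ C|x-x'|^2/\delta\}$, where $x,x'$ are the preimages. This gives property 1.

### 2.3 Discussion

1. A cap of depth $\tau$ has width $\sqrt\tau$. One spare coordinate lets us move such caps independently, which gives the exponent $k/2$. Each further coordinate pays for one family of pleats, which refines one direction from $\sqrt\tau$ to $\tau$. This is the source of the increments of one half.

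2. The lower bound holds even if the learner knows which hemisphere is positive. All of the difficulty lies in the embedding.

3. Some spare codimension is necessary. For $D=k+1$ and $k\ge2$, every $\mathcal M$ is a round sphere, and the target is an ambient halfspace.

## 3. A Supervised Algorithm That Matches the Lower Bound

Write $\operatorname{dep}(y)=1-|y|^2$ for the *depth* of $y$, and let
$$\Omega=\{y:\varepsilon\le\operatorname{dep}(y)\le2\varepsilon\}.$$
The learner rests on the following statement, which needs no bound on curvature or reach.

**Proposition 3** *Let $k+2\le D\le2k-1$. There is $C$ with the following property. Let $L\ge C$ be an integer, let $\varepsilon\le L^{-6}$, and let $\phi:S\to\mathbb R^D$ be a smooth isometric immersion. Then $\phi$ has a 1-Lipschitz extension $F:B\to\mathbb R^D$, and there are at most $L^C\varepsilon^{-\gamma}\log(1/\varepsilon)$ sets, called pieces, such that:*

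1. *each piece is the intersection of $\Omega$ with a polyhedron having at most $2k+2$ facets;*
2. *on each piece, $F$ is within $C\varepsilon$ of an affine map whose linear part has norm at most $C$;*
3. *the pieces cover $\Omega$ except for a fraction $C\log(1/\varepsilon)/L$ of its volume.*

**Proof of Theorem 2** Translate the first example to the origin, so that $|\phi|\le\pi$. Call a finite set $\Sigma\subset\mathbb R^{k+1}\times\mathbb R^D$ a *sketch* of $\phi$ if it satisfies two conditions.

- Every pair in $\Sigma$ is within $C\varepsilon$ of $(x,\phi(x))$ for some $x\in S$.
- For all $x$ outside a set of measure $\eta/3$, some pair in $\Sigma$ is within $C\varepsilon$ of $(x,\phi(x))$.

We first find a small family of sets, independent of $\phi$, that contains a sketch of every $\phi$.

For any $D$, we may round the values of $\phi$ on a fixed $\varepsilon$-net of $S$. This gives a family of log-cardinality at most $C\varepsilon^{-k}\log(1/\varepsilon)$, which is what we need for $D\ge2k$.

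For $D\le2k-1$, apply Proposition 3 with $L=\lceil C\log(1/\varepsilon)/\eta\rceil$. For each piece, round the coefficients of its affine map $T$ to multiples of $\varepsilon$. Include the pairs $(z,Tz)$ for all $z\in\varepsilon\mathbb Z^{k+1}$ within distance $(k+1)\varepsilon$ of the piece. Radial projection from $\Omega$ to $S$ shows that the result is a sketch.

The neighborhoods of all possible pieces form a semialgebraic family of bounded complexity, and so have bounded VC dimension. By Sauer's lemma they cut out at most $\varepsilon^{-C}$ subsets of the grid. There are also at most $\varepsilon^{-C}$ rounded maps. The family of sketches therefore has log-cardinality at most $L^C\varepsilon^{-\gamma}\log^2(1/\varepsilon)$.

Now take $\varepsilon=c\tau$. For each $\Sigma$ in the family and each $v'$ in an $\varepsilon$-net of $S$, define a classifier as follows. At a point $y$, find $(z,\xi)\in\Sigma$ with $\xi$ nearest to $y$, and predict $\operatorname{sign}\langle v',z\rangle$. The learner minimizes the empirical error over this finite class $\mathcal H$ on the remaining $n-1$ examples.

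Suppose $\Sigma$ is a sketch of $\phi$ and $|v'-v|\le\varepsilon$. Let $y=\phi(x)$, with $x$ outside the exceptional set. The selected pair is within $C\varepsilon$ of some $(x',\phi(x'))$, and $|\phi(x')-\phi(x)|\le C\varepsilon\le\tau/2$.

On a manifold of reach at least $\tau$, points at Euclidean distance at most $\tau/2$ have geodesic distance at most $\tau$ (Niyogi, Smale and Weinberger, 2008, Proposition 6.3). Hence $|z-x|\le2\tau$, and the prediction is correct unless $|\langle v,x\rangle|\le3\tau$.

By Hoeffding's inequality, the learner's expected error is at most
$$\eta/3+C\tau+C\sqrt{\log|\mathcal H|/(n-1)},$$
and the theorem follows. ■

## 4. The Structure of Isometric Immersions in Low Codimension

We now prove Proposition 3. Assume $k+2\le D\le2k-1$, and put
$$q=D-k-1\ge1,\qquad j=k+1-q\ge3,\qquad\text{so that}\quad\gamma=q+j/2-1 .$$

Section 4.1 shows that $\phi$ extends to the ball, and that the extension is affine on convex cells of dimension at least $j$. This is preparatory material, for which we claim no novelty. It builds on the algebra of Otsuki (1953), Chern and Kuiper (1952) and Moore (1977), and on the extremal point argument of Jacobowitz (1973). Extension to the ball in codimension two was studied by Moore (1996). The cells are leaves of a Lipschitz map in the sense of Ciosmak (2021).

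Sections 4.2 and 4.3 contain the counting argument. It adapts the regions of Macbeath (1952), as used in the cap coverings of Bárány and Larman (1988), from convex bodies to maps.

### 4.1 Cells

For a symmetric bilinear map $\beta:V\times V\to W$ of Euclidean spaces, write
$$K_\beta(X,Z)=\langle\beta(X,X),\beta(Z,Z)\rangle-|\beta(X,Z)|^2.$$
Otsuki's lemma says that if $K_\beta\le0$ and $\dim V>\dim W$, then $\beta(X,X)=0$ for some $X\ne0$.

If $K_\beta\equiv0$, every such $X$ lies in the kernel of $\beta$. Applying the lemma to a complement of the kernel gives
$$K_\beta\equiv0\quad\Longrightarrow\quad\operatorname{codim}\ker\beta\le\dim\operatorname{span}\beta(V,V).\tag{2}$$

**Lemma 4** *Let $z\in\mathbb R^{k+1}$ and $w\in\mathbb R^D$. Suppose that $f_{z,w}(x)=|x-z|^2-|\phi(x)-w|^2$ has a local minimum on $S$ at a point $x$ with $\langle x,z\rangle<1$. Then $f_{z,w}(x)\le0$. If equality holds, the Hessian at $x$ vanishes.*

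**Proof** Let $g$ be the metric and $\mathrm{II}$ the second fundamental form of $\phi$. Put $a=1-\langle x,z\rangle>0$, and let $\xi$ be the normal part of $w-\phi(x)$. At a critical point, the tangential parts of $z$ and $w-\phi(x)$ correspond under $d\phi$. Therefore
$$f_{z,w}(x)=a^2-|\xi|^2,\qquad\operatorname{Hess}f_{z,w}=2(\langle\mathrm{II},\xi\rangle-ag).$$
Suppose $f_{z,w}(x)\ge0$. Then $0<|\xi|\le a$, and with $\nu=\xi/|\xi|$ we have $h:=\langle\mathrm{II},\nu\rangle\ge(a/|\xi|)g\ge g$. It suffices to prove that $h=g$.

Write $\mathrm{II}=h\nu+\beta$, where $\beta$ takes values in a space of dimension $q\le k-2$. Let $N=\ker(h-g)$. By the Gauss equation, $K_\beta\le0$, with equality on a plane exactly when that plane lies in $N$.

Otsuki's lemma gives a unit vector $X$ with $\beta(X,X)=0$. As $q\le k-2$, there is a unit vector $Z\perp X$ with $\beta(X,Z)=0$. Then $K_\beta(X,Z)=0$, so $X\in N$. Hence the kernel $N_0$ of $\beta|_{N\times N}$ has dimension $\kappa\ge1$. Put $t=k-\dim N$. By (2), $\beta(N,N)$ spans at least $k-t-\kappa$ dimensions.

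Take an orthonormal basis $X_a$ of $N_0$. Take an orthonormal basis $U_b$ of $N^\perp$ consisting of eigenvectors of $h$, with eigenvalues $\lambda_b>1$. The Gauss equation gives
$$\langle\beta(X_a,U_b),\beta(X_{a'},U_{b'})\rangle=(\lambda_b-1)\delta_{aa'}\delta_{bb'},\qquad\beta(X_a,U_b)\perp\beta(N,N).$$
Therefore
$$k-2\ge k-t-\kappa+\kappa t=k-1+(\kappa-1)(t-1).$$
This forces $t=0$. ■

It follows that $|\phi(x)-\phi(y)|\le|x-y|$. Otherwise the ratio of the two sides would attain a maximum $\Lambda>1$ at some $x\ne y$, since its upper limit at the diagonal is 1. With $z=\Lambda^2y$, the function $f_{z,\phi(y)}$ would then have the positive minimum $(\Lambda^2-1)^2$ at $x$.

At a critical point, the tangential part of $z$ has norm at most $|\phi(x)-\phi(y)|$. This reads $\Lambda^2(1+\langle x,y\rangle)\le2$. Hence $\langle x,z\rangle\le2-\Lambda^2<1$, contradicting Lemma 4.

By Kirszbraun's theorem, $\phi$ has a 1-Lipschitz extension $F:B\to\mathbb R^D$. Extend $f_{z,w}$ to $B$ using $F$, and define
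$$G(y,z)=|y-z|^2-|F(y)-F(z)|^2\ge0 .$$
Call a set *$s$-rigid* if $G\le s^2$ on all its pairs, and *rigid* if this holds with $s=0$.

We use three identities, each obtained by expanding squares. If $\sum c_a=\sum c'_b=0$, then
$$\Big\langle\sum c_ay_a,\sum c_b'y_b'\Big\rangle-\Big\langle\sum c_aF(y_a),\sum c_b'F(y_b')\Big\rangle=-\tfrac12\sum c_ac_b'G(y_a,y_b').\tag{3}$$
For convex weights $\lambda_a$, put $\bar y=\sum\lambda_ay_a$ and $\bar F=\sum\lambda_aF(y_a)$. Then
$$\sum\lambda_af_{z,w}(y_a)=|\bar y-z|^2-|\bar F-w|^2+\tfrac12\sum\lambda_a\lambda_bG(y_a,y_b),\tag{4}$$
and in particular
$$|F(\bar y)-\bar F|^2+\sum\lambda_aG(y_a,\bar y)=\tfrac12\sum\lambda_a\lambda_bG(y_a,y_b).\tag{5}$$
Thus $F$ and every $G(\cdot,z)$ are affine on the convex hull of a rigid set, and this hull is rigid.

**Lemma 5** *Let $|z|<1$ and let $Z\subset S$ be compact and nonempty. If $\min_Zf_{z,w}\le0$ for every $w$, then $z$ is a convex combination of a rigid subset of $Z$.*

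**Proof** At $w=F(z)$ the minimum is zero. Let $Z_0$ be the set where it is attained. Then $F(z)\in\operatorname{conv}\phi(Z_0)$, since otherwise moving $w$ in a separating direction would make the minimum positive.

Write $F(z)=\sum\lambda_a\phi(x_a)$ with $x_a\in Z_0$ and $\lambda_a>0$. By (4), $\sum\lambda_ax_a=z$ and all $G(x_a,x_b)$ vanish. ■

**Lemma 6** *In the open ball, $F$ is locally $C^{1,1}$ and $dF$ is isometric.*

**Proof** On $S\times S$, the function $G$ is smooth and nonnegative. At any of its zeros, both diagonal blocks of its Hessian vanish. This follows from Lemma 4 off the diagonal, and from the isometry of $\phi$ on it. Nonnegativity then forces all derivatives of order at most three to vanish. So $G$ is at most a constant times the fourth power of the distance to its zero set. In this proof only, constants may depend on $\phi$.

By Lemmas 4 and 5, any $z$ in the open ball can be written as $\sum\lambda_ax_a$ with $\{x_a\}\subset S$ rigid. For $z'$ near $z$, define $s_a>0$ by requiring $x_a'=z'+s_a(x_a-z)\in S$. Let $\lambda_a'$ be the convex weights proportional to $\lambda_a/s_a$. Then $z'=\sum\lambda_a'x_a'$.

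The map $P_z(z')=\sum\lambda_a'\phi(x_a')$ has $C^2$ bounds that are locally uniform in $z$, and $P_z(z)=F(z)$. On all pairs among the $x_a$ and $x_a'$, we have $G=O(|z'-z|^4)$.

By (5), $|F(z')-P_z(z')|=O(|z'-z|^2)$, locally uniformly. This gives $C^{1,1}$ regularity. By (3),
$$|z'-z|^2-|P_z(z')-F(z)|^2=O(|z'-z|^4),$$
so $dF_z$ is isometric. ■

For $|z|<1$, the *cell* of $z$ is $\{y\in B:G(y,z)=0\}$. On it, $F(y)=F(z)+dF_z(y-z)$, because $F$ is affine on each segment $[z,y]$. Hence a cell is rigid, compact and convex, and the cells partition the open ball.

**Lemma 7** *Let $\mathcal C$ be a cell.*

1. *Every face of $\mathcal C$ that meets the open ball has dimension at least $j$. If its dimension is $j$, it is the intersection of $B$ with a $j$-plane.*
2. *Let $o$ be the deepest point of $\mathcal C$, and let $r^2=\operatorname{dep}(o)$. There are orthogonal vectors $v_1,\dots,v_j\perp o$ of length $r$ with $o+v_a\in\mathcal C$.*

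**Proof** By Lemma 6, $D^2F$ takes values almost everywhere in the $q$-dimensional normal space. The identity
$$\partial_Z\langle F_{XX},F_Z\rangle-\partial_X\langle F_{XZ},F_Z\rangle=\langle F_{XX},F_{ZZ}\rangle-|F_{XZ}|^2$$
holds in distributions, by mollification. Its left side is zero. By (2), the Hessian $D^2f_{z,w}=2\langle D^2F,w-F\rangle$ has rank at most $q$ almost everywhere.

Let $A$ be a $(q+1)$-plane through a point $z$ of the open ball. On almost every translate $A'$ of $A$, the gradient of $f_{z,w}|_{A'}$ has zero Jacobian almost everywhere. By the area formula, its image is a null set.

If some interior value of $f_{z,w}|_{A'}$ were smaller than all its values on $A'\cap S$, this image would contain a ball, as one sees by subtracting small linear functions. So the minimum is attained on $A'\cap S$. By continuity the same is true for $A$.

Since $f_{z,w}(z)\le0$, Lemma 5 shows that $z$ is a convex combination of points of $A\cap S$ in its own cell.

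Suppose now that $z$ lies in a face of dimension less than $j$. We can choose $A$ to meet the affine hull of that face only at $z$. But all the points in the convex combination must lie in the face, a contradiction. A $j$-dimensional face therefore has its relative boundary in $S$. This proves part 1.

For part 2, the set $\mathcal C'=\mathcal C\cap(o+o^\perp)$ is a face of $\mathcal C$, or all of it. Given $v_1,\dots,v_i$ with $i<j$, take an extreme point of $\mathcal C'\cap(o+\{v_1,\dots,v_i\}^\perp)$. It lies in a face of dimension at most $i$, and hence on $S$. Write it as $o+v_{i+1}$. ■

### 4.2 Clusters of Cells

A *tile at $y$* is an $\varepsilon$-rigid set $y+E\subset B$, where $E$ is compact, convex and symmetric about $0$. For $|y|<1$, let $y+E_y$ be a tile at $y$ of maximal volume. This volume is positive, since small balls are tiles.

**Lemma 8** *There are $c_0\le1/2$ and $C_0$ such that, if $p\in y+c_0E_y$ and $p+E'$ is a tile, then $E'\subset C_0E_y$.*

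**Proof** Let $W=(p+E_y/2)\cup(p+E')$. Take $v\in E_y/2$ and $v'\in E'$. By (5), the second differences of $F$ at $p$ along $v$ and along $v'$ are $O(\varepsilon)$. Apply (3) with weights $(1,1,-2)$ on the triples $(p+v,p-v,p)$ and $(p+v',p-v',p)$. This gives $\sum G(p\pm v,p\pm v')\le C\varepsilon^2$. So $W$ is $C\varepsilon$-rigid.

Let $K=\operatorname{conv}W-p$. For any $y'\in p+K/2$ and $a\in p+K$, we can write $y'=a/4+3b/4$ with $b\in p+K$. By (5), $W\cup\{y'\}$ is $C\varepsilon$-rigid. Applying (5) again to this larger set shows that $p+K/2$ is $C\varepsilon$-rigid.

The loss $l(a,b)=|a-b|-|F(a)-F(b)|$ cannot decrease when the segment $[a,b]$ is extended. Also $|a-b|\,l\le G\le2|a-b|\,l$. For $\lambda\le1/8$, a segment in $p+\lambda K$ can be extended by the factor $1/(8\lambda)$ inside $p+K/2$. Hence $G\le C\lambda\varepsilon^2$ on $p+\lambda K$.

Fix a constant $\lambda$ for which $p+\lambda K$ is a tile, and set $c_0=\lambda/4$. Then $y+(\lambda/2)K$ is a tile at $y$, so $\operatorname{vol}K\le C\operatorname{vol}E_y$. Since $K$ is convex and contains $E_y/2$, this implies $K\subset C_0E_y$. ■

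Consider the cells that meet $\Omega$. Each has $r\ge\sqrt\varepsilon$, in the notation of Lemma 7. Let $y$ be the centroid of such a cell $\mathcal C$. By Minkowski's inequality for centroids, $\mathcal C-y\subset(k+1)(y-\mathcal C)$.

A nonnegative concave function on $\mathcal C$ is therefore at most $k+2$ times its value at $y$. Applying this to the depth and to $G$ gives
$$\frac{r^2}{k+2}\le\operatorname{dep}(y)\le r^2,\qquad G(a,p)\le(k+2)\,G(y,p)\quad(a\in\mathcal C,\ p\in B).\tag{6}$$
In particular a ball of radius $c\varepsilon$ is a tile at $y$. By Lemma 8, $E_y$ contains a ball of radius $c\varepsilon$.

Sort the cells into dyadic classes according to $r$, and put $c_1=c_0/(1+2C_0)$. In each class, choose a maximal family of centroids $y_i$ for which the sets $y_i+c_1E_i$ are disjoint, where $E_i=E_{y_i}$.

For any centroid $y$ in the class, $y+c_1E_y$ meets some $y_i+c_1E_i$. Lemma 8, applied at a common point, gives $E_y\subset2C_0E_i$. Hence $y\in y_i+c_0E_i$. Assign the cell to one such $i$, and assign the cell of $y_i$ to $i$. The union $U_i$ of the cells assigned to $i$ is a *cluster*.

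By (6), the set $W_i=\overline{U_i}\cup(y_i+E_i)$ is $C\varepsilon$-rigid. Lemma 8, applied to $(\mathcal C-y)\cap(y-\mathcal C)$, gives $U_i\subset y_i+CE_i$.

Let $T_i$ be the affine map that interpolates $F$ at the vertices of a simplex of maximal volume with vertices in $W_i$. Points of $\operatorname{conv}W_i$ have barycentric coordinates bounded by 1 in absolute value. Move the negative terms to the other side of the barycentric relation, and apply (5) to both sides. This yields
$$|F-T_i|\le C\varepsilon\quad\text{on }\operatorname{conv}W_i.\tag{7}$$
The linear part of $T_i$ is bounded, because $W_i$ contains a ball of radius $c\varepsilon$ and $F$ is 1-Lipschitz.

Next we count the clusters. Let $r_i$ belong to the cell of $y_i$. For $v\in E_i$,
$$\operatorname{dep}(y_i+v)+\operatorname{dep}(y_i-v)=2\operatorname{dep}(y_i)-2|v|^2.$$
So $|v|\le r_i$, and the tile lies at depth at most $2r_i^2$. By disjointness, $\sum\operatorname{vol}E_i\le Cr^2$ over the class at scale $r$.

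By Lemma 7, $CE_i$ contains a $j$-disc of radius $r_i$, so $\operatorname{vol}E_i\ge cr_i^j\varepsilon^q$. The class therefore has at most $Cr^{2-j}\varepsilon^{-q}$ clusters. Put $M_i=\operatorname{vol}(E_i)/r_i^2$. Summing over dyadic $r\gtrsim\sqrt\varepsilon$ and using $j>2$, we obtain
$$\#\{\text{clusters}\}\le C\varepsilon^{-\gamma},\qquad\sum_iM_i\le C\log(1/\varepsilon).\tag{8}$$

### 4.3 From Clusters to Pieces

Clusters can have complicated shapes, so (8) does not yet give a short description of $F$. The next lemma does. Together with (7) and (8), and the fact that $\operatorname{vol}\Omega\asymp\varepsilon$, it proves Proposition 3.

**Lemma 9** *For each cluster $U_i$ there are at most $L^C(1+M_i\varepsilon^{-\gamma})$ pieces of the form in Proposition 3(1), all contained in $\operatorname{conv}U_i$, that cover $U_i\cap\Omega$ except for volume $C\varepsilon M_i/L$.*

**Proof** We use a simple fact about grids. Cut an $s$-dimensional parallelepiped into $L^s$ equal boxes, and mark some of them. Call a marked box $b$ *surrounded* if, for every $\sigma\in\{\pm1\}^s$, some box $b+t\sigma$ with integer $t\ge3$ is marked.

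On each diagonal in direction $\sigma$, at most three marked boxes fail the condition for $\sigma$. So the marked boxes that are not surrounded fill at most a fraction $C/L$ of the parallelepiped.

Suppose $b$ is surrounded. For each $\sigma$, choose a point within half a box width of the corresponding marked box. Seen from any point of $b$, the chosen points lie one in each orthant. Hence their convex hull contains $b$.

Now drop the index $i$. Let $o$, $r$ and $v_a$ belong to the cell of $y_i$, and put $V=\operatorname{span}(v_a)$. Write points as $(u,w)\in V\oplus V^\perp$, and note that $o\in V^\perp$.

Let $E=CE_i$, with $C$ so large that $E$ contains $U-U$, the $\varepsilon$-ball, and the $r$-disc of $V$. We also have $|v|\le Cr$ on $E$. By John's theorem there is a symmetric parallelepiped $P\subset V^\perp$ that contains the projection of $E$ and lies in a constant multiple of that projection. Then
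$$U\subset\{|u|\le Cr,\ w\in o+P\},\qquad\{|u|\le r\}\times P\subset CE,\qquad r^{j-2}\operatorname{vol}P\le CM.$$

Put $d=\sqrt\varepsilon/L^3$, so that $d\le r/L^3$. Call the cluster *thin* if $|w|\le d$ and $|\langle w,o\rangle|\le dr$ for every $w\in P$.

**Case 1: the cluster is not thin.** Take a maximal $(\sqrt\varepsilon/10)$-separated set $\{z_a\}$ in $U\cap\Omega$, and put
$$K_a=\{v\in E:|v|\le\sqrt\varepsilon,\ |\langle v,z_a\rangle|\le\varepsilon\}.$$
The sets $z_a+K_a$ cover $U\cap\Omega$ and have bounded overlap. They lie in
$$\{|u|\le Cr,\ w\in o+2P,\ |\operatorname{dep}|\le5\varepsilon\}.$$
Integrating first in $u$ gives
$$\sum_a\operatorname{vol}K_a\le C\varepsilon r^{j-2}\operatorname{vol}P\le C\varepsilon M.\tag{9}$$

We claim that $K_a$ contains a $j$-disc of radius $cd$. Write $z_a=(\rho\omega,w_0)$, with $\omega\in V$ a unit vector and $0\le\rho\le Cr$. The subspace $V\cap\omega^\perp$ supplies $j-1$ of the directions.

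For the last direction, choose $w\in P$ with $|w|>d$ if there is one. Otherwise choose $w\in P$ with $|\langle w,o\rangle|>dr$. In that case $|\langle w,w_0\rangle|\ge dr-d^2\ge dr/2$.

The rectangle $\{(t\omega,sw):|t|\le r,\ |s|\le1\}$ lies in $CE$. It has a boundary point $v$ orthogonal to $z_a$. At this point either $|t|=r$, or $|s|=1$ and $|t|\rho=|\langle w,w_0\rangle|$. In every case $|v|\ge cd$, which proves the claim.

Since $K_a$ also contains the $\varepsilon$-ball,
$$\operatorname{vol}K_a\ge cd^j\varepsilon^q=cL^{-3j}\varepsilon^{\gamma+1}.$$
By (9), there are at most $CL^{3j}M\varepsilon^{-\gamma}$ indices $a$.

Enclose each $z_a+K_a$ in a parallelepiped of comparable volume, cut it into $L^{k+1}$ boxes, and mark the boxes that meet $U$. The surrounded boxes lie in $\operatorname{conv}U$. Their intersections with $\Omega$ are our pieces. By (9), the other marked boxes have total volume at most $C\varepsilon M/L$.

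**Case 2: the cluster is thin.** As $P$ contains an $\varepsilon$-ball, we have $\varepsilon|o|\le dr$. Together with $r^2=1-|o|^2$ and $\varepsilon\le L^{-6}$, this gives $r\ge L^3\sqrt\varepsilon/2$.

For $w\in o+P$, thinness gives $\big||w|^2-|o|^2\big|\le3dr$. So, among points with $w\in o+P$,
$$\big||u|^2-r^2\big|\le3dr\ \text{ on }S,\qquad\big||u|-r\big|\le CL^{-3}r\ \text{ on }\Omega.\tag{10}$$

We first show that a point of $U\cap\Omega$ can be moved sideways within its cell.

*Claim.* Let $z=(t_0\omega_0,w_0)\in U\cap\Omega$, with $t_0>0$ and $|\omega_0|=1$. Let $\omega\in V$ be a unit vector with $|\omega-\omega_0|\le L^{-2}$. Then the cell of $z$ contains points $z^\pm=(t^\pm\omega,w^\pm)$ such that
$$w^\pm\in w_0+CL^{-2}P,\qquad t^-=(1-L^{-2})r,\qquad|t^+-r|\le3d,\qquad\operatorname{dep}(z^+)\le Cd^2.$$

To prove this, move $z$ a fraction $L^{-2}$ of the way toward the deepest point of its cell, whose depth is at least $r^2/4$. The resulting point $z_1=(u_1,w_1)$ has depth at least $L^{-2}r^2/4$. For large $L$, the whole slice $\{u=u_1\}$ of the cell then has depth at least $cL^{-2}r^2$, and $|u_1|^2<r^2-3dr$.

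Write $z_1$ as a convex combination of extreme points of this slice. Each lies in a face of dimension at most $j$. By Lemma 7, that face is a full $j$-dimensional disc $\Delta_a$ with boundary in $S$.

The disc $\Delta_a$ has radius at least $cr/L$, while its $w$-coordinate varies by at most $2d$. It is therefore the graph of an affine map $l_a$ over an ellipsoid in $V$. This ellipsoid contains $u_1$, and its boundary lies in the annulus given by (10). So it contains the ball $\{|u|^2<r^2-3dr\}$. Since $l_a$ takes values in $o+P$ on that ball,
$$l_a(u)-l_a(u')\in\frac{2|u-u'|}{r}\,P .$$

Use the same convex weights to average the points of the $\Delta_a$ above $t^-\omega$, and call the result $z^-$. Similarly average the boundary points of the $\Delta_a$ above the ray through $\omega$, and call the result $z^+$.

All the $u$-coordinates involved are within $CL^{-2}r$ of $u_1$, and $w_1-w_0\in2L^{-2}P$. This gives the bound on $w^\pm$. The boundary points lie on $S$ within distance $Cd$ of one another, so their average has depth at most $Cd^2$. The claim follows.

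Divide the unit sphere of $V$ into at most $CL^{2j}$ sectors $\Theta$ of diameter at most $L^{-2}$, by radially projecting a grid on the boundary of a cube. Cut $o+P$ into $L^q$ boxes $b$. The set
$$\Pi(\Theta,b)=\{(t\omega,w)\in\Omega:t>0,\ \omega\in\Theta,\ w\in b\}$$
has the form required of a piece. Its volume is at most $C\varepsilon r^{j-2}|\Theta|\operatorname{vol}b$.

For each $\Theta$, mark $b$ if $\Pi(\Theta,b)$ meets $U$. Summed over all sectors, the marked boxes that are not surrounded account for volume at most $C\varepsilon M/L$.

It remains to show that $\Pi(\Theta,b)\subset\operatorname{conv}U$ when $b$ is surrounded. Take $y=(t\omega,w)$ in this set. Apply the claim, with this $\omega$, to a point of $U$ in each of the $2^q$ surrounding sets. We obtain points $z_\sigma^\pm$.

For large $L$, a displacement in $CL^{-2}P$ is less than half a box width. So some convex combination of the $z_\sigma^+$ has second coordinate exactly $w$, and so does some convex combination of the $z_\sigma^-$.

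The $z_\sigma^+$ are within $Cd$ of one another. The first combination therefore has depth at most $Cd^2<\varepsilon$, so its $u$-coordinate lies beyond $t\omega$. The second has $u$-coordinate $t^-\omega$, and $t^-<t$ by (10). Thus $y$ lies on the segment between them, and $y\in\operatorname{conv}U$. ■

## 5. Conclusions

For smooth isometric embeddings of the round sphere with $D\ge k+2$ and $D\notin\{2k,2k+1\}$, we have determined up to logarithms how long Niyogi's separation lasts. It can be sustained for about $\tau^{-\min\{k,D/2-1\}}$ examples and no longer. When $D\le2k-1$, this is polynomially fewer than the number needed to cover the manifold at the scale of its reach.

Several questions remain. In the dimensions $D=2k$ and $D=2k+1$, our exponents differ by $1$ and $1/2$ respectively. Our learner searches a very large finite class and is not computationally efficient, and its analysis uses exact isometry. Finally, Theorem 1 shows that about $\tau^{-\gamma}$ examples are necessary even when unlabeled ones are counted. We have not shown that this many unlabeled examples, together with a bounded number of labels, are sufficient.

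## References

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

S.-S. Chern and N. H. Kuiper. Some theorems on the isometric imbedding of compact Riemann manifolds in Euclidean space. *Annals of Mathematics*, 56:422–430, 1952.

K. J. Ciosmak. Leaves decompositions in Euclidean spaces. *Journal de Mathématiques Pures et Appliquées*, 154, 2021.

H. Federer. Curvature measures. *Transactions of the AMS*, 93:418–491, 1959.

C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *Journal of the AMS*, 29:983–1049, 2016.

C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Minimax manifold estimation. *Journal of Machine Learning Research*, 13:1263–1291, 2012.

A. Globerson, R. Livni, and S. Shalev-Shwartz. Effective semisupervised learning on manifolds. In *COLT*, pages 978–1003, 2017.

H. Jacobowitz. Isometric embedding of a compact Riemannian manifold into Euclidean space. *Proceedings of the AMS*, 40:245–246, 1973.

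A. M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56:269–293, 1952.

J. D. Moore. Submanifolds of constant positive curvature I. *Duke Mathematical Journal*, 44:449–484, 1977.

J. D. Moore. On extendability of isometric immersions of spheres. *Duke Mathematical Journal*, 85:685–699, 1996.

P. Niyogi. Manifold regularization and semi-supervised learning: Some theoretical analyses. *Journal of Machine Learning Research*, 14:1229–1250, 2013.

P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete and Computational Geometry*, 39:419–441, 2008.

T. Otsuki. On the existence of solutions of a system of quadratic equations and its geometrical application. *Proceedings of the Japan Academy*, 29:99–100, 1953.

A. Singh, R. Nowak, and X. Zhu. Unlabeled data: Now it helps, now it doesn't. In *NIPS*, pages 1513–1520, 2008.
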